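# Four Transitions Generically Identify Continuous Latent Factors in Individualized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized reinforcement learning, each person's state transitions depend on a hidden, time-invariant factor. Sun et al. (2024) gave nonparametric identifiability results for factors with finitely many values and left the continuous case open. We prove that, for a generic smooth transition density on a box of states, unlabeled trajectories with four transitions identify a latent factor of any dimension, together with its distribution and the dynamics. The learned model needs only positive, continuous and bounded densities, and its latent space is arbitrary. The length is optimal: three transitions fail for every heterogeneous population. We also give guarantees without genericity. For example, $16k+8$ transitions identify every tanh-network model with Gaussian noise and a non-redundant $k$-dimensional factor.

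## 1 Introduction

A reinforcement learning (RL) agent that serves many people faces a different environment with each of them. Two patients in the same condition may respond differently to one dose, and two students may progress differently after one lesson. The individualized Markov decision process (iMDP) of Sun et al. [1] attributes such differences to a latent factor $\kappa$, which is fixed for each individual and enters every transition.

Their main result, Theorem 4.1 of [1], concerns a factor with $G$ values. It names no trajectory length, and its proof uses a grouped-sample lemma that presupposes knowing which observations share a component. Their result for infinitely many values requires a post-nonlinear model, and they list a nonparametric treatment of continuous factors as an open problem. Traits such as metabolic rate are continuous, and their number is rarely known. How long must unlabeled trajectories be to determine them?

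We answer this question for positive continuous transition densities. Our contributions are as follows.

- We prove that four transitions identify the latent process under an explicit variability condition. The condition concerns the true dynamics alone. The learned model has no restriction on latent dimension and no injectivity or separation assumption.
- On a box of states, we prove that the condition is generic for every latent dimension, even with a scalar state and a single action. We also prove that three transitions never suffice for a heterogeneous population.
- We give finite lengths, without genericity or completeness assumptions, for log-densities of finite rank and for tanh networks with Gaussian noise.

## 2 Related Work

**Finite Mixtures** Vandermeulen and Scott [2] study groups of conditionally i.i.d. observations. They distinguish uniqueness among mixtures with no more components from uniqueness among all finite mixtures, which they call determinedness. For linearly independent components, they show that four observations give determinedness and that this is tight. Our notion of identifiability is of this stronger kind. Our use of fourth moments, and of mixtures along a line in the lower bound, follows their work. Finite mixtures of Markov chains are identified from short trajectories under rank conditions in [3, 4].

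**Continuous Latent Factors** The closest results are those of Hu and Shum [5], Sasaki [6] and, in RL, Feng et al. [7]. They use between four and six observed periods when no proxy is available, and [5, 7] allow the factor to vary over time. Their spectral arguments establish uniqueness within a class of models satisfying operator-injectivity and eigenvalue-separation conditions. Our condition on the true model is different from theirs, and we impose no such condition on the learned model. Theorem 4.3 shows that this stronger conclusion is impossible with four observed states.

**Techniques** Cutting a mixture of Markov chains into loops goes back to Diaconis and Freedman [8]. Treating four two-step loops as four observations costs eight transitions, and the main work here is to reach four. We also use Doob's $h$-transform, a spanning-tree argument from rigidity theory [9], and a theorem of Sontag [10].

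## 3 Problem Formulation

The state space $\mathcal S$ is $\mathbb R^d$ or a box in $\mathbb R^d$, with $d\ge1$. The action space $\mathcal A$ is a finite set or a box. Boxes are compact and have nonempty interior.

**Definition 3.1 (Model).** A model consists of a probability space $(\Omega,\pi)$ of latent values and jointly measurable densities $\nu(x\mid\omega)$ and $p(y\mid x,a,\omega)$ on $\mathcal S$. For each $\omega$, both are strictly positive and continuous in the observed variables. On bounded sets of states, both are bounded above uniformly in $a$ and $\omega$.

**Data Generation Process** An individual draws a latent value $\omega\sim\pi$, then $s_0\sim\nu(\cdot\mid\omega)$, and then $s_{t+1}\sim p(\cdot\mid s_t,a_t,\omega)$. A fixed behavior policy draws $a_t$ from a strictly positive density that depends only on the observed past. We observe
$$\tau_T=(s_0,a_0,\dots,a_{T-1},s_T)$$
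without group labels.

In the *true model* $(K,\pi,\nu,p)$, the factor $\kappa$ lies in a compact metric space $K$, and $p$ is jointly continuous in all its arguments. The *learned model* $(\Omega,\hat\pi,\hat\nu,\hat p)$, with factor $\hat\kappa$, is any model.

**Objectives** We seek the least $T$ for which the law of $\tau_T$ determines the individual dynamics and their distribution in the population.

## 4 Identifiability Analysis

**Definition 4.1 ($T$-Identifiability).** The true model is $T$-identifiable if, for every learned model with the same law of $\tau_T$, there is a measurable map $g:\Omega\to K$ such that
$$\hat p(\cdot\mid\cdot,\cdot,\omega)=p(\cdot\mid\cdot,\cdot,g(\omega))\quad\text{for almost every }\omega,$$
and $(s_0,g(\hat\kappa))$ has the same law as $(s_0,\kappa)$.

If distinct learned values give distinct dynamics, then $g$ is injective outside a null set. The factor is then recovered up to an invertible transformation, as sought in [1].

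Write $p_{xay}=p(y\mid x,a,\cdot)$, an element of the space $C(K)$ of real continuous functions with the supremum norm. A *path* $\gamma$ is a finite sequence of consecutive transitions, and its *weight* $p_\gamma$ is the product of their densities. A *loop at $x$* starts and ends at $x$. The empty loop has weight $1$.

**Assumption 4.1 (Recurrence).** There is an action $a^\circ$ such that, for every $\kappa$, any positive continuous $h$ satisfying $\int p(y\mid x,a^\circ,\kappa)h(y)\,dy\le h(x)$ for all $x$ is constant.

This assumption always holds when $\mathcal S$ is a box. Appendix B discusses the assumptions and proves the next three theorems.

**Generic Condition** The next assumption asks that loops of length at most two vary sufficiently with $\kappa$.

**Assumption 4.2 (Loop Variability).**

1. There is a countable dense set $D\subset\mathcal S$ with the following property. Let $(\sigma_x)_{x\in D}$ be signed Borel measures on $K$, with total variation bounded on bounded sets of $x$. If
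$$\int p_{xay}\,p_{ybx}\,d(\sigma_x-\sigma_y)=0\qquad(x,y\in D;\ a,b\in\mathcal A),$$
then all the $\sigma_x$ are equal.
2. If a bounded symmetric bilinear form $B$ on $C(K)$ satisfies $B(p_{xax},p_{xbx})=0$ for all $x,a,b$, then $B=0$.

**Theorem 4.1 (Four transitions suffice).** *Suppose Assumptions 4.1 and 4.2 hold, and $p(y\mid x,a^\circ,\kappa)$ is locally Lipschitz in $(x,y)$, uniformly in $\kappa$. Then the true model is $4$-identifiable, for every $\pi$ and $\nu$.*

**Theorem 4.2 (Genericity).** *Let $\mathcal S$ be a box, and let $K$ be finite or $[0,1]^k$. Let $\mathcal P$ be the space of strictly positive transition densities that are smooth in all continuous arguments, with the $C^\infty$ topology. The hypotheses of Theorem 4.1 hold on a dense $G_\delta$ subset of $\mathcal P$.*

**Theorem 4.3 (Three transitions fail).** *Let $\mathcal S$ be a box. Unless almost all individuals have the same transition density, the true model is not $3$-identifiable.*

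Assumption 4.2 forces distinct values of $\kappa$ to have distinct dynamics. Hence, for generic $p$, every $\nu$, and every $\pi$ other than a point mass, **the least identifying length is exactly four**.

**Remark 4.1 (Arbitrary initial states).** Let $\mathcal S$ be a box and the behavior policy Markov. Allow $s_0$ to have any conditional law given the factor, in both models. The conditional density of $s_1$ still satisfies Definition 3.1, so Theorem 4.1 applies from time one. Under its hypotheses, five transitions therefore identify the dynamics and the law of $\kappa$. For individual-specific initial states, Theorem 4.2 of [1] gives an asymptotic guarantee.

**Structured Condition** A particular model class need not be generic. The following results, proved in Appendix C, cover whole classes using longer trajectories.

**Theorem 4.4.** *Suppose Assumption 4.1 holds. Suppose also that, for some state $x$ and some $L\ge2$, the weights of loops at $x$ of length at most $L$ span a dense subspace of $C(K)$. Then the true model is $4L$-identifiable.*

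**Corollary 4.5.** *Suppose distinct values of $\kappa$ give distinct transition densities.*

*(a) Let Assumption 4.1 hold, and let*
$$\log p(y\mid x,a,\kappa)=b(x,a,y)+\langle\eta(\kappa),\Phi(x,a,y)\rangle,$$
*where $\eta:K\to\mathbb R^N$ is continuous, $N\ge1$, and $\Phi$ is $C^1$ in $(x,y)$. Then the model is $12N$-identifiable.*

*(b) Let $\mathcal S=\mathbb R^d$ and $K=[0,1]^k$, and let $\mathcal A$ be a box or a single action. Suppose*
$$s_{t+1}=F(s_t,a_t,\kappa)+\epsilon_t,\qquad F(s,a,\kappa)=H\big(\tanh(W_1s+W_2a+W_3\kappa+b)\big),$$
*where $H$ is real analytic on Euclidean space and the $\epsilon_t$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Then the model is $(16k+8)$-identifiable.*

Under recurrence, part (a) includes finite factors with $C^1$ densities, Gaussian random-coefficient models, and their smooth post-nonlinear versions. Part (b) includes tanh networks of every width and depth, and $k$ may exceed $d$.

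## 5 Estimation and Policy Learning

**Latent Estimation** Over a compact class of densities, fitting the trajectory law is enough to recover the distribution of the dynamics.

**Proposition 5.1.** *Let $\mathcal S$ be a box and the true model $T$-identifiable. Let $\mathcal C$ be a set of pairs of strictly positive continuous initial and transition densities, compact in the supremum norm. Let $Q_n$ be probability measures on $\mathcal C$ whose laws of $\tau_T$ converge weakly to the true law. Then the law of the transition density under $Q_n$ converges weakly to that of $p(\cdot\mid\cdot,\cdot,\kappa)$.*

**Policy Learning** Under the conclusion of Definition 4.1, the pairs $(g(\hat\kappa),\text{trajectory})$ and $(\kappa,\text{trajectory})$ have the same law for every history-dependent policy and every horizon. The learned model therefore gives the correct posterior for a new individual. For any given bounded reward on transitions, it also gives the correct policy values and optimal individualized policies.

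## 6 Conclusion and Limitations

Four transitions are generically necessary and sufficient to identify a time-invariant factor of any dimension among all models of Definition 3.1. Unlike the statements in [1], our results assume positive continuous densities. Genericity is meant in the Baire sense. We give no estimation rates and do not claim that the lengths in Theorem 4.4 and Corollary 4.5 are optimal. Identifiability concerns the population model: one short trajectory yields a posterior for that individual's factor, not its exact value.

## A Notation and Terminology

| Symbol | Meaning |
|---|---|
| $p_{xy}$ | $p_{xa^\circ y}$; an omitted action is always $a^\circ$ |
| $\hat p_\gamma$ | weight of $\gamma$ in the learned model, a function on $\Omega$ |
| $\mu_x$ | the finite measure $\nu(x\mid\kappa)\,\pi(d\kappa)$ on $K$ |
| $\hat\mu_x$ | the finite measure $\hat\nu(x\mid\omega)\,\hat\pi(d\omega)$ on $\Omega$ |
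| $I_x[X]$ | $\int X\,d\hat\mu_x$ |

Every $\hat\mu_x$ has the same null sets as $\hat\pi$. Suppose an identity is continuous in states and actions and holds almost everywhere for each choice of them. By separability, it then holds for all choices outside one null set. We use this without further comment.

## B Identifiability Theory

### B.1 Discussions on Assumptions

**Recurrence** Assumption 4.1 holds if $\underline p(y)=\inf_xp(y\mid x,a^\circ,\kappa)>0$ for all $y$ and $\kappa$. Indeed, $h_0=h-\inf h$ satisfies $h_0(x)\ge\int\underline p\,h_0$ for every $x$, which forces $h_0=0$. This covers boxes, and bounded drifts with Gaussian noise.

By optional stopping, the assumption also holds if the chain under $a^\circ$ almost surely hits every nonempty open set from every start. This covers stable linear Gaussian systems.

**Loop Variability** For an explicit example, let $s'=As+Ca+\Lambda\kappa+\epsilon$ with $A$ stable, $K\subset\mathbb R^k$, $\mathcal A$ a box and $\epsilon\sim\mathcal N(0,\Sigma)$. Suppose $M=\Lambda^\top\Sigma^{-1}C$ has rank $k$.

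Up to a scalar, $p_{xay}(\kappa)$ equals $e^{-\langle\kappa,Ma\rangle}$ times a positive function that does not depend on $a$. By uniqueness of Laplace transforms, $\{p_{xay}\}_{a}$ spans a dense subspace of $C(K)$ for each $x,y$. Both parts of Assumption 4.2 follow.

**Some condition is necessary** Let $p\in\mathcal P$ be a nonconstant polynomial of degree $n$ in $\kappa\in[0,1]^k$. Let $\pi$ be uniform and $\nu$ independent of $\kappa$, and fix $T$. Choose a nonconstant $p_{xay}$.

Polynomials in $p_{xay}$ form an infinite-dimensional space, so one of them, $\psi\ne0$, is orthogonal to all polynomials of degree at most $nT$. For small $\varepsilon>0$, replacing $\pi$ by $(1+\varepsilon\psi)\pi$ preserves the law of $\tau_T$ and changes the law of $p_{xay}$. Such densities are dense in $\mathcal P$ by the approximation in B.4. For continuous factors, Theorem 4.2 therefore cannot hold on an open dense set.

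### B.2 Necessary Lemmas

**Lemma B.1.** *If the two models have the same law of $\tau_T$, then $I_x[\hat p_\gamma]=\int p_\gamma\,d\mu_x$ for every path $\gamma$ from $x$ of length at most $T$.*

*Proof.* In each model, the density of an initial segment is the corresponding integral times the same positive policy factor. The integrals therefore agree for almost every $\gamma$. Both are continuous in $\gamma$ by dominated convergence, so they agree everywhere. ∎

**Lemma B.2.** *Let $J$ be a unital algebra homomorphism from $C(K)$ to the real measurable functions on $\Omega$ modulo null sets. Then $Jf=f\circ g$ for some measurable $g:\Omega\to K$.*

*Proof.* If $f\ge0$, then $Jf=(J\sqrt f)^2\ge0$. Hence $|Jf|\le\|f\|_\infty$ almost everywhere, for every $f$.

Fix a countable dense unital $\mathbb Q$-subalgebra of $C(K)$. Outside one null set, $f\mapsto Jf(\omega)$ is a contractive unital homomorphism on it. This extends to a character of $C(K)$, which is evaluation at a point $g(\omega)$. The subalgebra generates the Borel sets, so $g$ is measurable. Density gives $Jf=f\circ g$ for every $f$. ∎

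**Lemma B.3.** *Let Assumption 4.1 hold. If a transition density has the form $p(y\mid x,a,\kappa)h(y)/h(x)$ with $h$ positive and continuous, then $h$ is constant.*

*Proof.* Integrating in $y$ gives $\int p(y\mid x,a^\circ,\kappa)h(y)\,dy=h(x)$. ∎

### B.3 Proof of Theorem 4.1

Fix a learned model with the true law of $\tau_4$. Steps 1–3 construct $g$. Steps 4–6 show that it matches the transition densities.

**Step 1: an isometry at each state.** For $x\in D$, let $V_x$ be the span of the weights of loops at $x$ of length at most two. If a signed measure $\sigma$ annihilates $V_x$, then the family with $\sigma_x=\sigma$ and $\sigma_y=0$ for $y\ne x$ satisfies the equations in Assumption 4.2(1). Thus $\sigma=0$, and $V_x$ is dense in $C(K)$. In particular, distinct values of $\kappa$ have distinct dynamics.

Two such loops concatenate to a path of length at most four. Lemma B.1 therefore gives
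$$\Big\|\sum_\gamma c_\gamma\hat p_\gamma\Big\|_{L^2(\hat\mu_x)}=\Big\|\sum_\gamma c_\gamma p_\gamma\Big\|_{L^2(\mu_x)}$$
for every finite combination of them. Hence $p_\gamma\mapsto\hat p_\gamma$ extends to a well-defined linear map $J_x:C(K)\to L^2(\hat\mu_x)$ with
$$J_x1=1,\qquad \|J_xf\|_{L^2(\hat\mu_x)}\le\mu_x(K)^{1/2}\|f\|_\infty.\tag{1}$$

**Step 2: the maps coincide.** For all large integers $R$, put
$$m_R(\omega)=\min\{\hat\nu(x\mid\omega):x\in\mathcal S,\ |x|\le R\}>0.$$
Call a measurable set $E\subset\Omega$ *tame* if each $m_R$ has a positive lower bound on $E$. Measurable subsets of tame sets are tame. Choosing $c_R>0$ with $\hat\pi(m_R<c_R)\le\varepsilon2^{-R}$ gives a tame set of probability at least $1-\varepsilon$. Consequently, a function whose integral vanishes on every tame set is zero almost everywhere.

For tame $E$, define $\sigma_x(f)=\int_EJ_xf\,d\hat\pi$. By (1) and Cauchy–Schwarz, these functionals are signed measures whose total variation is bounded on bounded sets of $x$.

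The function $p_{xay}p_{ybx}$ is the weight of a loop at $x$ and also of a loop at $y$. Both $J_x$ and $J_y$ send it to $\hat p_{xay}\hat p_{ybx}$. Assumption 4.2(1) now gives $\sigma_x=\sigma_y$. As $E$ was arbitrary, all the $J_x$ equal one map $J$.

**Step 3: $J$ is multiplicative.** For tame $E$, the symmetric bilinear form
$$B_E(f,f')=\int_E\big(J(ff')-Jf\,Jf'\big)\,d\hat\pi$$
is bounded by (1). For $x\in D$, the functions $p_{xax}$, $p_{xbx}$ and their product are all weights of loops at $x$ of length at most two. Thus $B_E(p_{xax},p_{xbx})=0$, and continuity extends this to every $x\in\mathcal S$.

Assumption 4.2(2) gives $B_E=0$ for every tame $E$, so $J$ is multiplicative. Lemma B.2 provides $g$ with $Jf=f\circ g$.

**Step 4: identities for the likelihood ratios.** Let $\gamma$ be a path from $x\in D$ of length at most two. Precede it by a loop of length at most two and apply Lemma B.1. This gives
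$$I_x[f(g)\,\hat p_\gamma]=\int f\,p_\gamma\,d\mu_x\tag{2}$$
for $f\in V_x$. Density extends (2) to all $f\in C(K)$. Continuity in the first state of $\gamma$ then extends it to all $x\in\mathcal S$. The empty path gives $g_*\hat\mu_x=\mu_x$, which is the required equality of the laws of $(s_0,g(\hat\kappa))$ and $(s_0,\kappa)$.

Set $r_\gamma=\hat p_\gamma/p_\gamma(g)$. Apply (2) to $f/p_\gamma$, and use Lemma B.1 and $g_*\hat\mu_x=\mu_x$. For paths $\gamma$ from $x$, we obtain
$$I_x[f(g)(r_\gamma-1)]=0\qquad(\text{length at most }2,\ f\in C(K)),\tag{3}$$
$$I_x[p_\gamma(g)(r_\gamma-1)]=0\qquad(\text{length at most }4).\tag{4}$$

The identity $J(p_{xay}p_{ybx})=\hat p_{xay}\hat p_{ybx}$ gives $r_{xay}r_{ybx}=1$, first on $D$ and then for all states. So $r_{xay}$ does not depend on $a$. Writing it as $r(x,y)$, we have
$$r(x,y)\,r(y,x)=1,\qquad r(x,x)=1.\tag{5}$$

**Step 5: an estimate on thin triangles.** Fix a box $Q\subset\mathcal S$. Constants in $\lesssim$ depend only on $Q$ and the two models. On $Q\times Q$, the ratio $r$ is bounded above uniformly in $\omega$, and by (5) it is also bounded away from zero. Define
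$$w(t)=\Big\|\sup_{x,v\in Q,\ |x-v|\le t}|r(x,v)-1|\Big\|_{L^2(\hat\pi)}.$$
Uniform continuity for each $\omega$ and dominated convergence give $w(t)\to0$ as $t\to0$.

For $x,u,v\in Q$, put
$$Z=r(x,u)r(u,v)r(v,x),\qquad c_+=(p_{xu}p_{uv}p_{vx})(g),\qquad c_-=(p_{xv}p_{vu}p_{ux})(g).$$
The weights $c_+$ and $c_-$ coincide when $v=x$, so the Lipschitz hypothesis gives $|c_--c_+|\lesssim|x-v|$. Applying (4) to the triangle and to its reverse gives
$$I_x[c_+(Z-1)]=0,\qquad I_x[c_-(Z^{-1}-1)]=0.$$
Moreover, $r(x,v)(Z-1)=\big(r(x,u)r(u,v)-1\big)-\big(r(x,v)-1\big)$, so (3) gives
$$I_x[(c_--c_+)\,r(x,v)(Z-1)]=0.$$
Since $(Z-1)^2/Z=(Z-1)+(Z^{-1}-1)$, these three identities yield
$$I_x\Big[c_-\frac{(Z-1)^2}{Z}\Big]=I_x[(c_--c_+)(Z-1)]=I_x\big[(c_--c_+)(1-r(x,v))(Z-1)\big].$$

The factor $c_-/Z$ is bounded away from zero, and $\hat\nu$ is bounded above on $Q$. By Cauchy–Schwarz,
$$\|Z-1\|_{L^2(\hat\mu_x)}\lesssim|x-v|\,w(|x-v|).$$
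Let $m(\omega)=\min_{x\in Q}\hat\nu(x\mid\omega)>0$, and let $\|\cdot\|_*$ be the norm of $L^2(m\hat\pi)$. Since $Z$ is bounded away from zero,
$$\|\log Z(x,u,v)\|_*\lesssim|x-v|\,w(|x-v|).\tag{6}$$

**Step 6: conclusion.** Put $\ell=\log r$, which is antisymmetric by (5). Fix $u,o\in Q$ and define $Y(x)=\ell(x,u)-\ell(x,o)$. Then
$$Y(x)-Y(v)=\log Z(x,u,v)-\log Z(x,o,v).$$
Divide the segment from $x$ to $o$ into $n$ equal parts and apply (6) to each part:
$$\|Y(x)-Y(o)\|_*\lesssim|x-o|\,w(|x-o|/n)\longrightarrow0.$$
Hence $Y(x)=Y(o)=\ell(o,u)$ almost everywhere, that is, $r(x,u)=r(o,u)/r(o,x)$.

Keep $o$ fixed and exhaust $\mathcal S$ by boxes. For almost every $\omega$, the learned density then has the form in Lemma B.3, with $\kappa=g(\omega)$ and $h=r(o,\cdot)$. Therefore $r\equiv1$. ∎

### B.4 Proof of Theorem 4.2

Recurrence and the Lipschitz property hold throughout $\mathcal P$, for any fixed $a^\circ$. The space $\mathcal P$ is open in a closed affine subspace of a Fréchet space, so it is a Baire space.

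Fix a countable dense set $D\subset\mathcal S$. Let $\mathcal F$ be the polynomials on $K$ with rational coefficients, regarding a finite $K$ as a subset of $\mathbb R$. Write $q_{uv}=p_{uv}p_{vu}$.

**Countably many open conditions.** Let $f\in\mathcal F$, $n\ge1$, and $x\ne y$ in $D$. Let $O(f,x,y,n)$ consist of those $p$ for which some finitely supported antisymmetric array $(c_{uv})_{u,v\in D}$ satisfies
$$\sum_u\Big\|\sum_vc_{uv}q_{uv}-(\mathbf 1_{u=x}-\mathbf 1_{u=y})f\Big\|_\infty<\frac1n.\tag{7}$$
Let $O'(f,n)$ consist of those $p$ for which some finitely supported $(c_u)_{u\in D}$ satisfies
$$\sup_B\Big|B(f,f)-\sum_uc_uB(p_{uu},p_{uu})\Big|<\frac1n,\tag{8}$$
where $B$ ranges over symmetric bilinear forms of norm at most one. All these sets are open.

Suppose $p$ lies in all of them. For a family as in Assumption 4.2(1),
$$\sum_{u,v}c_{uv}\,\sigma_u(q_{uv})=\tfrac12\sum_{u,v}c_{uv}\,(\sigma_u-\sigma_v)(q_{uv})=0.$$
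By (7), $|\sigma_x(f)-\sigma_y(f)|\le n^{-1}\sup_u\|\sigma_u\|$ for every $n$ and every $f\in\mathcal F$. Hence $\sigma_x=\sigma_y$.

For a form as in Assumption 4.2(2), condition (8) gives $B(f,f)=0$ on $\mathcal F$. Density and polarization give $B=0$. It remains to show that each of the open sets is dense.

**Reduction to finite dimension.** Bernstein approximation in $\kappa$ preserves positivity and normalization, and it converges with all derivatives. It is therefore enough to approximate a density $p$ that is polynomial in $\kappa$ of bounded degree. For finite $K$, every density has this form.

Choose a finite-dimensional space $W$ of polynomials containing $f$, all $q_{uv}$ and all $p_{uu}$, with basis $w_1,\dots,w_m$. For a finite set $U\subset D$, choose smooth functions $\chi_u$ on $\mathcal S$ with $\int\chi_u=0$ and $\chi_u(v)=\mathbf 1_{u=v}$ for $u,v\in U$.

**Density of $O(f,x,y,n)$.** Take $2m$ distinct points $U=\{u_1,v_1,\dots,u_m,v_m\}\subset D$, including $x$ and $y$. The complete graph on $U$ splits into $m$ spanning trees. Tree $i$ consists of the edge $u_iv_i$, the edges $u_iu_j$ and $v_iv_j$ for $j>i$, and the edges $u_iv_j$ and $v_iu_j$ for $j<i$. Put $R_{uv}=R_{vu}=w_i$ on the edges of tree $i$.

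For a symmetric $W$-valued array $P$, consider the linear map
$$M_P:c\longmapsto\Big(\sum_vc_{uv}P_{uv}\Big)_{u\in U}$$
from antisymmetric real arrays to $\{(f_u)\in W^U:\sum_uf_u=0\}$. Every real vector with sum zero is the divergence of a flow on any given spanning tree, so $M_R$ is surjective. Some maximal minor of $M_q+tM_R$ is then a nonzero polynomial in $t$. Thus $M_{q+tR}$ is surjective for all but finitely many $t$.

Order $U$ and define
$$p^t(s'\mid s,a,\kappa)=p(s'\mid s,a,\kappa)+t\sum_{u<v}\chi_u(s)\chi_v(s')\frac{R_{uv}(\kappa)}{p_{vu}(\kappa)}.$$
For small $t$ this lies in $\mathcal P$, and it tends to $p$ as $t\to0$. It satisfies $q^t_{uv}=q_{uv}+tR_{uv}$ for distinct $u,v\in U$. For small $t\ne0$, the left side of (7) can therefore be made zero.

**Density of $O'(f,n)$.** Choose $z_1,\dots,z_e\in W$ such that the tensors $z_i\otimes z_i$ form a basis of the symmetric tensors in $W\otimes W$. Take distinct $u_1,\dots,u_e\in D$, and add
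$$t\sum_i\chi_{u_i}(s)\chi_{u_i}(s')z_i(\kappa)$$
to $p$. In the chosen basis, the determinant of the tensors $(p_{u_iu_i}+tz_i)^{\otimes2}$ is a polynomial with leading term $t^{2e}$. For small $t\ne0$, their span therefore contains $f\otimes f$, and the left side of (8) can be made zero. ∎

### B.5 Proof of Theorem 4.3

The density $p$ is bounded above and away from zero. Choose $\delta>0$ such that
$$p^{\kappa,\kappa',\theta}=(1-\theta)\,p(\cdot\mid\cdot,\cdot,\kappa)+\theta\,p(\cdot\mid\cdot,\cdot,\kappa')$$
is strictly positive for all $\kappa,\kappa'$ and all $\theta\in[-\delta,1+\delta]$. Let
$$(\theta_1,\dots,\theta_5)=(-\delta,0,\tfrac12,1,1+\delta),\qquad c_j=\prod_{i\ne j}(\theta_j-\theta_i)^{-1}.$$
These divided-difference coefficients have signs $+,-,+,-,+$. The sum $\sum_jc_j\theta_j^n$ equals $0$ for $0\le n\le3$ and equals $1$ for $n=4$.

Put $u=1/\operatorname{vol}(\mathcal S)$ and $m(\kappa)=\min_x\nu(x\mid\kappa)/u\in(0,1]$. Let $\rho$ be a measure on $K^2$ that gives positive mass to pairs with different dynamics and has marginals $m_0\pi$ and $m_1\pi$, with $0\le m_0,m_1\le m$. By hypothesis, $\rho=(m\pi)\otimes(m\pi)$ qualifies. Choose $\varepsilon>0$ with $\varepsilon(|c_2|+|c_4|)\le\frac12$.

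Define a learned model on $K\sqcup(K^2\times\{1,3,5\})$ as follows.

- On $K$, keep the true transition densities. Give $(s_0,\kappa)$ the measure
$$\big[\nu(x\mid\kappa)+\varepsilon u\,(c_2m_0(\kappa)+c_4m_1(\kappa))\big]\,dx\,\pi(d\kappa).$$
- On $K^2\times\{j\}$, use the density $p^{\kappa,\kappa',\theta_j}$ and the measure $\varepsilon c_ju\,dx\,\rho(d\kappa,d\kappa')$.

The total mass is one because $\sum_jc_j=0$. The bracket lies between $\nu/2$ and $\nu$, so the conditional initial densities satisfy Definition 3.1. For a path $\gamma$ from $x$,
$$I_x[\hat p_\gamma]-\int p_\gamma\,d\mu_x=\varepsilon u\int\sum_{j=1}^5c_j\,p_\gamma^{\kappa,\kappa',\theta_j}\,d\rho.$$
If $\gamma$ has length at most three, its weight is a polynomial of degree at most three in $\theta$, so this difference vanishes. The two laws of $\tau_3$ therefore agree. However,
$$\int\hat p_{xay}^{\,4}\,d\hat\pi-\int p_{xay}^4\,d\pi=\varepsilon\int\big(p_{xay}(\kappa')-p_{xay}(\kappa)\big)^4\,d\rho,$$
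which is positive for some $(x,a,y)$ in any countable dense set. Hence no map $g$ as in Definition 4.1 exists. ∎

**Remark B.1.** Fixing the latent dimension does not remove this obstruction. Suppose $\pi$ has a positive density on $[0,1]^k$ and distinct values have distinct dynamics. Then $\rho$ can be supported on pairs $(\kappa,\kappa+v)$ for a small fixed $v\ne0$, and the learned latent space is a finite union of $k$-dimensional boxes.

## C Further Identifiability Results

### C.1 Proof of Theorem 4.4

Fix a learned model with the true law of $\tau_{4L}$, and let $V$ be the dense span in the statement. As in Step 1 of B.3, the assignment $p_\gamma\mapsto\hat p_\gamma$ on loops at $x$ of length at most $2L$ extends to a bounded unital linear map $J:C(K)\to L^2(\hat\mu_x)$.

Concatenation gives $J(ff')=Jf\,Jf'$ for $f,f'\in V$. Taking limits in $L^1(\hat\mu_x)$ extends this to $C(K)$. Lemma B.2 provides $g$.

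Put $r_\gamma=\hat p_\gamma/p_\gamma(g)$. Since $2L\ge3$, we have
$$r_{xu}\,r_{uav}\,r_{vx}=1,\qquad r_{xv}\,r_{vx}=1.$$
Thus $r_{uav}=r_{xv}/r_{xu}$, and Lemma B.3 gives $r\equiv1$.

Finally, apply Lemma B.1 to a transition from any state $s$ to $x$, followed by a loop at $x$. This gives $I_s[(p_{sx}f)(g)]=\int p_{sx}f\,d\mu_s$ for $f\in V$. The space $p_{sx}V$ is dense, so $g_*\hat\mu_s=\mu_s$. ∎

### C.2 Proof of Corollary 4.5(a)

Fix a state $x$. For each triple of actions $\mathbf a=(a_1,a_2,a_3)$, define
$$\Psi_{\mathbf a}(u,v)=\Phi(x,a_1,u)+\Phi(u,a_2,v)+\Phi(v,a_3,x).$$
Let $E\subset\mathbb R^N$ be the span of the first partial derivatives of all these functions at interior points. Let $\Pi$ be the orthogonal projection onto $E$.

We first show that $\Pi\eta$ is injective. Suppose $\Pi\eta(\kappa)=\Pi\eta(\kappa')$, and put $\ell(u,a,v)=\log\big(p_{uav}(\kappa')/p_{uav}(\kappa)\big)$. The sum
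$$\ell(x,a^\circ,u)+\ell(u,a,v)+\ell(v,a^\circ,x)$$
has zero gradient in $(u,v)$, so it depends only on $a$. Taking $u=x$ and $a=a^\circ$ shows that $\ell(x,a^\circ,v)+\ell(v,a^\circ,x)$ is constant. With $h(v)=e^{\ell(x,a^\circ,v)}$, it follows that
$$p_{uav}(\kappa')=e^{c_a}\,p_{uav}(\kappa)\,h(v)/h(u)$$
for some constants $c_a$.

Under $a^\circ$, the transition operator of $\kappa$ sends $h$ to $e^{-c_{a^\circ}}h$, and that of $\kappa'$ sends $1/h$ to $e^{c_{a^\circ}}/h$. One of these two factors is at most one, so Assumption 4.1 makes $h$ constant. Normalization gives $c_a=0$ for every $a$, and hence $\kappa=\kappa'$.

If $E=\{0\}$, then $K$ is a point and Theorem 4.4 applies at once. Otherwise, choose $\dim E$ of the partial derivatives forming a basis of $E$. Concatenate the corresponding three-step loops, and vary the corresponding coordinate in each. The sum of $\Phi$ along this loop stays in an affine space $z_0+E$. By the inverse function theorem, it covers a neighborhood of $z_0$ in that space.

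A signed measure $\sigma$ annihilating the loop weights therefore satisfies
$$\int e^{\langle\Pi\eta,z\rangle}\,e^{\langle\eta,z_0\rangle}\,d\sigma=0$$
for all small $z\in E$. Uniqueness of Laplace transforms and injectivity of $\Pi\eta$ give $\sigma=0$. Theorem 4.4 applies with $L=3N$. ∎

### C.3 Proof of Corollary 4.5(b)

We use the following consequence of Theorem 2 of [10]. If $\beta:\mathbb R^k\times\mathcal U\to\mathbb R$ is real analytic and $\mathcal U$ is a connected analytic manifold, then there are $2k+1$ points of $\mathcal U$ such that agreement of $\beta(\kappa,\cdot)$ and $\beta(\kappa',\cdot)$ at these points implies agreement everywhere.

Apply it to $\beta(\kappa,(s,a,\xi))=\langle\xi,F(s,a,\kappa)\rangle$, with $a$ in the relative interior of $\mathcal A$. We obtain $n=2k+1$ pairs $(x_i,a_i)$ such that
$$U(\kappa)=\big(\Sigma^{-1}F(x_i,a_i,\kappa)\big)_{i\le n}$$
is injective on $K$.

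Choose $\theta\in\mathbb R^d$ orthogonal to no nonzero row of $W_1$. Because tanh saturates exponentially, for each fixed $z\in\mathbb R^d$,
$$F(z+t\theta,a^\circ,\kappa)=F_\infty(\kappa)+O(e^{-ct})\qquad(t\to\infty),$$
uniformly in $\kappa$. Here $c>0$ and the continuous function $F_\infty$ do not depend on $z$.

Fix $z=(z_1,\dots,z_n)$, and put $y_i=z_i+t\theta$ and $\Theta=(\theta,\dots,\theta)$. Consider the loop
$$x_1\to y_1\to x_2\to\dots\to x_n\to y_n\to x_1,$$
with action $a_i$ at $x_i$ and $a^\circ$ at $y_i$. Expanding the Gaussian densities shows that, up to a positive scalar independent of $\kappa$, its weight is
$$e^{\langle z+t\Theta,U(\kappa)\rangle}\big(w(\kappa)+O(e^{-ct})\big).$$
The function $w$ is positive, continuous and independent of $z$.

Suppose a signed measure $\sigma\ne0$ annihilates these weights. Define
$$\lambda=\langle\Theta,U\rangle-\max_{\operatorname{supp}\sigma}\langle\Theta,U\rangle+c.$$
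Since $\lambda\le c$ on the support of $\sigma$, the integral $\int e^{t\lambda}e^{\langle z,U\rangle}w\,d\sigma$ is bounded for $t\ge0$. The part over $\{\lambda\le0\}$ is also bounded. Therefore the entire function
$$\varphi(\zeta)=\int_{\{\lambda>0\}}e^{\zeta\lambda}e^{\langle z,U\rangle}w\,d\sigma$$
is bounded on the positive real axis.

It also has exponential type and is bounded on the closed left half-plane. The Phragmén–Lindelöf principle in the two right quadrants, followed by Liouville's theorem, shows that $\varphi$ is constant. Its limit along the negative real axis is zero, so $\varphi(0)=0$.

This holds for every $z$. Uniqueness of Laplace transforms and injectivity of $U$ show that $\sigma$ vanishes on the open set $\{\lambda>0\}$. That set meets the support of $\sigma$, a contradiction.

Thus loops at $x_1$ of length $2n$ span a dense subspace. The drift $F$ is bounded, so Assumption 4.1 holds by B.1. Theorem 4.4 gives the length $8n=16k+8$. ∎

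### C.4 Proof of Proposition 5.1

By compactness, every subsequence of $(Q_n)$ has a further subsequence converging weakly to some $Q$ on $\mathcal C$. The density of each path is a continuous function on $\mathcal C$. Along this subsequence, the densities of $\tau_T$ therefore converge pointwise, and the laws converge in total variation by Scheffé's lemma.

So $Q$ defines a model with the true law of $\tau_T$. By $T$-identifiability, its transition density has the true distribution. All subsequential limits of that marginal therefore coincide. ∎
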